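# Nonsmoothness at Weak Minimal Solutions of D.C. Vector Problems, and a Finite Stationarity Test for Smooth Convex Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the vector problem

$$(VP)\begin{cases}\mathbb{R}^p_+-\text{Minimize } f(x)-g(x)\\ \text{subject to } x\in\Omega \text{ and } h(x)-k(x)\in-\mathbb{R}^m_+,\end{cases}$$

where $\Omega$ is a closed convex subset of a Banach space and the components of $f,g,h,k$ are convex and continuous. Taa's necessary condition requires Fritz John multipliers for *every* choice of subgradients of the subtracted functions. We ask how nonsmooth these functions can be where the condition holds, and whether all the choices must be examined. Let $q$ be the number of objectives and active d.c. constraints. On each minimal subfamily satisfying the condition, the subdifferentials of the subtracted functions have together at most $q-1$ dimensions beyond those of the convex data. This bound is sharp. On the same subfamily, relative interior subgradients admit strictly positive multipliers. When $f$ and $h$ are differentiable and $\Omega$ is locally affine, the quantifier over all subgradients can be eliminated: the condition is decided by ranks and by the homology of complexes built from fewer than $2^q$ convex feasibility problems. If moreover the subdifferentials are rational polytopes, this gives a test running in $2^{O(q)}$ times a polynomial in the input length, in any dimension. The test is polynomial for every $q$ when a quantity called the deficiency is bounded.

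**Mathematics Subject Classifications (2020).** Primary: 90C29; Secondary: 90C46, 90C26, 90C60.

**Key words:** Vector optimization, Difference of convex mappings, Fritz John multipliers, Nerve theorem, Tarsi's lemma, Stationarity testing.

## 1. Introduction

Optimality conditions for a difference of convex (d.c.) functions quantify over a whole subdifferential. In the scalar case, Hiriart-Urruty [8] showed that $\partial g(\bar x)\subset\partial f(\bar x)$ at a local minimizer of $f-g$. In particular, $g$ is differentiable there if $f$ is. Taa [17] obtained the vector form of this condition: each choice of subgradients of the subtracted functions has its own Fritz John multipliers. Tuyen, Dao and Nghi [19, Example 3.7] showed that one multiplier need not serve all the choices. Pang, Razaviyayn and Alvarado [13] treat subtracted functions of max type by going through their active pieces, and Dolgopolik [3] derives Karush–Kuhn–Tucker multipliers for those choices which satisfy a constraint qualification. Tian and So [18] proved that testing local minimality of a piecewise affine function is strongly co-NP-hard. Ye [20] gave algorithms that are polynomial in fixed dimension, and proved W[1]-hardness with respect to the dimension.

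This paper starts from a difference between the scalar and the vector condition. With several objectives, $g$ may be nondifferentiable at a solution although $f$ is smooth. How nondifferentiable can it be, and can one decide Taa's condition without going through the subgradients? We obtain the following answers.

1. If $S$ is a minimal family of objectives and active constraints satisfying the condition, then its subtracted functions have at most $|S|-1$ independent directions of nondifferentiability beyond those of the convex data (Theorem 3.1). Their relative interior subgradients admit multipliers that are positive on all of $S$ (Theorem 3.2). Both results hold for arbitrary continuous convex data.
2. Suppose that $f$ and $h$ are differentiable and that $\Omega$ is locally affine. For each subfamily, record its rank and whether *some* choice of relative interior subgradients has a multiplier. This finite list determines, through a homology group, whether *every* choice has one (Theorem 3.3). The subtracted functions need not be polyhedral.
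3. Suppose in addition that the subdifferentials are rational polytopes, described by an input of length $L$. Then the condition can be tested in time $\min\{2^{O(q)},q^{O(\kappa)}\}L^{O(1)}$ (Theorem 4.1). Here $q$ counts the objectives and active d.c. constraints, and $\kappa$ is the largest excess of the size of a subfamily over its rank. By comparison, going through $\nu$ active pieces per function takes $\nu^q$ linear programs. An exponent $o(\kappa)$ would give a corresponding improvement for the clique problem (Theorem 4.2).

The closest results known to us come from outside vector optimization. A set of Boolean clauses is a special instance of (VP) (Remark 4.1). For such instances, Theorem 3.1 is Tarsi's lemma, see Aharoni and Linial [1]. Polynomiality for bounded $\kappa$ is then due to Fleischner, Kullmann and Szeider [5], see also Kullmann [10], and Taa's condition corresponds to the sign-centrality of Ando and Brualdi [2]. Klee, Von Hohenbalken and Lewis [9] studied the recognition of $n+1$ cones in $\mathbb{R}^n$ all of whose transversals span a simplex around the origin, a nondegenerate case with $\kappa=1$. Our proof of Theorem 3.1 adapts the autarky argument of satisfiability theory [11]. Nerves were applied to complements of unions of open convex sets by Lawrence and Morris [12]. Here the relevant cones are closed and may contain lines, and Theorem 3.2 is what allows us to replace them by open ones.

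Section 2 fixes the notation and recalls the known results that we use. Section 3 contains the dimension bound, the positive multipliers and the homological criterion. Section 4 applies them to problems with polyhedral subtracted functions.

## 2. Preliminary

In what follows $X$ is a real Banach space and $\Omega\subset X$ is closed and convex. The functions $f_i,g_i$ $(i=1,\dots,p)$ and $h_j,k_j$ $(j=1,\dots,m)$ are real-valued, convex and continuous on $X$. The convex constraints $x\in C$, $l(x)\in -Q$, $Ax=b$ of [17], with $l$ continuous, are absorbed in $\Omega$. A feasible point $\bar x$ is a *local weak minimal solution* of (VP) if no feasible point in some neighborhood of $\bar x$ strictly decreases all the functions $f_i-g_i$.

Fix a feasible point $\bar x$, and number the d.c. constraints so that those active at $\bar x$ are the first $q-p$. Put

$$f_{p+j}=h_j,\qquad g_{p+j}=k_j\quad(j=1,\dots,q-p),\qquad M=\{1,\dots,q\}.$$

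Let $T$ be the closure of $\mathbb{R}_+(\Omega-\bar x)$. Its polar is the normal cone $N_\Omega(\bar x)$. For a continuous convex function $\varphi$, we write

$$\varphi'(d)=\max\{\langle x^*,d\rangle : x^*\in\partial\varphi(\bar x)\}$$

for the directional derivative at $\bar x$. The symbols ri and co denote relative interior and convex hull. The dimension of a convex set is that of its affine hull.

DEFINITION 2.1. A set $S\subset M$ is *stationary* if, for every choice of $x_i^*\in\partial g_i(\bar x)$, $i\in S$, there exists $\alpha\in\mathbb{R}^S_+\setminus\{0\}$ such that

$$\sum_{i\in S}\alpha_ix_i^*\in\sum_{i\in S}\alpha_i\partial f_i(\bar x)+N_\Omega(\bar x). \tag{1}$$

It is *minimal stationary* if, in addition, no proper subset of $S$ is stationary.

The empty set is not stationary, and a superset of a stationary set is stationary. By the Moreau–Rockafellar formula, (1) is equivalent to

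$$\sum_{i\in S}\alpha_i\big(f_i'(d)-\langle x_i^*,d\rangle\big)\geqslant0\quad\text{for all } d\in T. \tag{2}$$

With $\Omega$ as the only convex constraint, Taa's result reads as follows.

THEOREM 2.1 [17, Theorem 3.1 and Proposition 3.1]. *If $\bar x$ is a local weak minimal solution of* (VP), *then $M$ is stationary. The converse holds if $q=p$ and the functions $g_i$ are polyhedral.*

We shall use the theorem of the alternative of [4]. It states that finitely many real convex functions on a convex set are nowhere simultaneously negative if and only if some nontrivial nonnegative combination of them is nonnegative on that set.

Call $d\in T$ a *descent direction* for $S$ if $f_i'(d)<g_i'(d)$ for all $i\in S$.

LEMMA 2.1. *A set $S\subset M$ is stationary if and only if it has no descent direction.*

*Proof.* For a fixed choice $(x_i^*)$, the theorem of the alternative shows that (2) has a solution $\alpha\in\mathbb{R}^S_+\setminus\{0\}$ if and only if no $d\in T$ satisfies $f_i'(d)<\langle x_i^*,d\rangle$ for all $i\in S$. It remains to recall that $g_i'(d)$ is the maximum of $\langle x_i^*,d\rangle$ over $\partial g_i(\bar x)$. □

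The next result is due to Rado. The case of infinite sets $B_i$ follows from the finite one by keeping finitely many vectors that witness the hypothesis.

THEOREM 2.2 [14]. *Let $(B_i)_{i\in I}$ be a finite family of subsets of a vector space. If $\dim\operatorname{span}\bigcup_{i\in J}B_i\geqslant|J|$ for all $J\subset I$, then there exist linearly independent vectors $\xi_i\in B_i$, $i\in I$.*

Reduced homology $\widetilde H_*$ is taken with coefficients in $\mathbb{Z}_2$. Simplicial complexes contain the empty face. The complex $\{\emptyset\}$ is the sphere $\mathbb{S}^{-1}$, for which $\widetilde H_{-1}\neq0$. The *nerve* of a finite family of sets consists of $\emptyset$ and the index sets of the subfamilies having a common point.

THEOREM 2.3 [7, Corollary 4G.3 and Proposition 3.29].

(i) *A finite union of open convex subsets of $\mathbb{R}^r$ is homotopy equivalent to the nerve of these sets.*

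(ii) *If $r\geqslant1$ and $O$ is a proper open subset of $\mathbb{S}^{r-1}$, then $\widetilde H_{r-1}(O)=0$.*

## 3. Optimality Conditions

By Theorem 2.1, a minimal stationary set exists at every local weak minimal solution. We first describe these sets for general convex data, and then show how to detect them when the convex data are smooth.

For $S\subset M$, let

$$U_S=\{v\in T\cap(-T): f_i'(v)+f_i'(-v)=0\text{ for all } i\in S\}.$$

This is the closed subspace of directions along which the convex data of $S$ are smooth. If $v\in U_S$ and $i\in S$, then all elements of $\partial f_i(\bar x)$ take the same value at $v$. Hence $f_i'$ is linear on $U_S$, and

$$f_i'(d+v)=f_i'(d)+f_i'(v)\quad\text{for all } d\in X,\ v\in U_S. \tag{3}$$

For $i\in S$ and $J\subset S$, put

$$B_i=\{(x^*-f_i')|_{U_S}:x^*\in\partial g_i(\bar x)\},\qquad r(J)=\dim\operatorname{span}\bigcup_{i\in J}B_i,\qquad \delta(J)=|J|-r(J). \tag{4}$$

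We call $r(J)$ the *rank* of $J$ and $\delta(J)$ its *deficiency*. If the rank is infinite, then $\delta(J)=-\infty$. Note that $\delta(\emptyset)=0$.

THEOREM 3.1. *Let $S$ be minimal stationary. Then*

$$\delta(J)<\delta(S)\quad\text{for all } J\subsetneq S. \tag{5}$$

*In particular $r(S)\leqslant|S|-1$. Consequently, $U_S$ has a closed subspace $V$ of codimension at most $|S|-1$ in $U_S$ on which every element of $\partial g_i(\bar x)$ coincides with $f_i'$, for all $i\in S$.*

*Proof.* Let $J$ maximize $\delta$ among the subsets of $S$. To obtain (5), we must show that $J=S$. Assume that $J\ne S$.

Since $\delta(J)\geqslant0$, the space $\Lambda=\operatorname{span}\bigcup_{i\in J}B_i$ is finite dimensional. For $I\subset S\setminus J$, the inequality $\delta(J\cup I)\leqslant\delta(J)$ gives $r(J\cup I)-r(J)\geqslant|I|$. Apply Theorem 2.2 in the quotient $U_S^*/\Lambda$. We obtain $x_i^*\in\partial g_i(\bar x)$, $i\in S\setminus J$, such that the functionals $\xi_i=(x_i^*-f_i')|_{U_S}$ are linearly independent modulo $\Lambda$. Together with a basis of $\Lambda$, they form a finite independent family of functionals. Hence some $v\in U_S$ is annihilated by $\Lambda$ and satisfies $\langle\xi_i,v\rangle=1$ for all $i\in S\setminus J$.

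By minimality of $S$ and Lemma 2.1, the set $J$ has a descent direction $d$. For $t>0$ we have $d+tv\in T$. If $i\in J$, then every element of $\partial g_i(\bar x)$ takes the value $f_i'(v)$ at $v$, and (3) gives

$$(g_i'-f_i')(d+tv)=(g_i'-f_i')(d)>0.$$

If $i\in S\setminus J$, then (3) gives

$$(g_i'-f_i')(d+tv)\geqslant\langle x_i^*,d\rangle-f_i'(d)+t.$$

Thus $d+tv$ is a descent direction for $S$ when $t$ is large, which contradicts Lemma 2.1. This proves (5).

Taking $J=\emptyset$ in (5), we get $r(S)\leqslant |S|-1$. Finally, let $V$ be the common kernel of the elements of $\bigcup_{i\in S}B_i$. □

COROLLARY 3.1. *If $\bar x$ is a local weak minimal solution of* (VP), *then there is a stationary set $S\subset M$ such that*

$$\dim\sum_{i\in S}\partial g_i(\bar x)\leqslant\dim\Big(\sum_{i\in S}\partial f_i(\bar x)+N_\Omega(\bar x)\Big)+|S|-1. \tag{6}$$

*Proof.* Let $S$ be minimal stationary, and let $P$ be the set in parentheses. We may assume that $\dim P<\infty$. The space $U_S$ is the common kernel of the elements of $P-P$, so its codimension in $X$ is $\dim P$. Therefore $V$ has codimension at most $\dim P+|S|-1$ in $X$. The difference of any two elements of $\sum_{i\in S}\partial g_i(\bar x)$ vanishes on $V$, and (6) follows. □

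For $|S|=1$, inequality (6) follows from the inclusion of Hiriart-Urruty [8]. The next example shows that each further objective can add one dimension.

EXAMPLE 3.1. On $X=\mathbb{R}^\ell\times\{y\in\mathbb{R}^p:\sum_jy_j=0\}$, with no constraints, let

$$f_i(u,y)=2\|u\|+y_i,\qquad g_i(u,y)=\|u\|+\max_jy_j .$$

Since $\max_i(f_i-g_i)=\|u\|\geqslant0$, the origin is a weak minimal solution. If $y_j$ is the unique largest coordinate of $y$, then $(0,y)$ is a descent direction for $M\setminus\{j\}$. So $M$ is the only stationary set, and both sides of (6) equal $\ell+p-1$.

We turn to the multipliers. Call $x^*\in\partial g_i(\bar x)$ an *inner subgradient* if, for some $c\geqslant1$,

$$x^*-\partial g_i(\bar x)\subset c\,(\partial g_i(\bar x)-x^*).$$

When $\partial g_i(\bar x)$ is finite dimensional, this means that $x^*\in\operatorname{ri}\partial g_i(\bar x)$. In infinite dimension it is the meaning that we give to "relative interior subgradient".

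THEOREM 3.2. *Let $S$ be minimal stationary, and let $x_i^*$ be an inner subgradient of $g_i$ for each $i\in S$. Then* (1) *holds with $\alpha_i>0$ for all $i\in S$.*

*Proof.* The functions $\psi_i=f_i'-x_i^*$ and $\rho_i=g_i'-x_i^*$ are sublinear, and $\rho_i\geqslant0$. Since the subgradients are inner, there is $c\geqslant1$ such that $\rho_i(-d)\leqslant c\rho_i(d)$ for all $d\in X$ and $i\in S$.

Fix $j\in S$. The set $S\setminus\{j\}$ has a descent direction $e$, which we scale so that

$$\psi_i(e)\leqslant\rho_i(e)-3\quad\text{for all } i\in S\setminus\{j\}.$$

Choose $R\geqslant2$ with $\rho_i(e)+\rho_i(-e)\leqslant R$ for all $i\in S$. Put $\theta=cR$ and $K=\theta^{|S|-1}|\psi_j(e)|$. We claim that

$$d\in T\ \text{ and }\ \psi_i(d)\leqslant1\text{ for all } i\in S\setminus\{j\}\quad\Longrightarrow\quad\psi_j(d)\geqslant-K. \tag{7}$$

Let $d$ be such a vector. For $s>0$, subadditivity gives the two estimates

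$$\rho_i(d+se)\geqslant s\rho_i(e)-\rho_i(-d)\geqslant s\rho_i(e)-c\rho_i(d),$$

$$\rho_i(d+se)\geqslant\rho_i(d)-s\rho_i(-e)\geqslant s\rho_i(e)+\rho_i(d)-sR.$$

It follows that

$$\rho_i(d+se)\geqslant s\rho_i(e)-s \tag{8}$$

unless $\rho_i(d)/R<s<c\rho_i(d)$. This open interval contains at most one power of $\theta$. There are $|S|-1$ indices $i\neq j$, so some $s\in\{1,\theta,\dots,\theta^{|S|-1}\}$ satisfies (8) for all of them. For this $s$ and $i\ne j$,

$$\psi_i(d+se)\leqslant1+s\rho_i(e)-3s<\rho_i(d+se).$$

Hence $d+se$ is a descent direction for $S\setminus\{j\}$. It cannot be one for $S$, and so

$$0\leqslant\rho_j(d+se)\leqslant\psi_j(d+se)\leqslant\psi_j(d)+K.$$

This proves (7).

By (7) and the theorem of the alternative, there is $\lambda\in\mathbb{R}^S_+\setminus\{0\}$ such that

$$\lambda_j(\psi_j(d)+K)+\sum_{i\in S\setminus\{j\}}\lambda_i(\psi_i(d)-1)\geqslant0\quad\text{for all } d\in T.$$

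Taking $d=0$ shows that $\lambda_j>0$. Replacing $d$ by $td$ and letting $t\to\infty$ shows that $\lambda$ satisfies (2). The sum of the vectors $\lambda$ obtained for the different $j\in S$ is the required multiplier. □

COROLLARY 3.2. *Let $\bar x$ be a local weak minimal solution of* (VP). *Assume that some $d\in T$ satisfies $h_j'(d)<k_j'(d)$ for all active $j$. Let $x_i^*\in\partial g_i(\bar x)$ be arbitrary for $i\leqslant p$ and inner for $i>p$. Then* (1) *holds for $S=M$ with some $\alpha\in\mathbb{R}^q_+$ such that $(\alpha_1,\dots,\alpha_p)\neq0$.*

*Proof.* For $i\leqslant p$, replace $g_i$ by the linear function $x_i^*$. Then $M$ remains stationary, and all the chosen subgradients are inner. By Lemma 2.1, a minimal stationary set meets $\{1,\dots,p\}$. Apply Theorem 3.2 to this set, and put $\alpha_i=0$ outside it. □

Corollary 3.2 carries the Karush–Kuhn–Tucker conclusion of [17, Corollary 3.2] over to d.c. constraints. Unlike the constraint qualification of [3], the condition on $d$ does not involve the chosen subgradients. The word "inner" cannot be omitted. Indeed, minimize $x$ subject to $\min(x,0)^2-\max(x,0)\leqslant0$. At $\bar x=0$, the subgradient $w\in[0,1]$ of the constraint gives $\alpha_1=\alpha_2w$, which forces $\alpha_1=0$ when $w=0$.

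For the rest of this section we assume:

**(H)** *$T$ is a linear subspace, and each $f_i$, $i\in M$, is Gâteaux differentiable at $\bar x$.*

In the setting of [17], the first part holds with $T=\ker A$ when $\bar x\in\operatorname{Int}C$ and $l(\bar x)\in-\operatorname{Int}Q$. Nothing further is required of the $g_i$. Under (H) we have $U_S=T$ for every $S$, so the objects in (4) do not depend on $S$. Moreover,

$$\sigma_i(d):=\max_{\xi\in B_i}\langle\xi,d\rangle=g_i'(d)-f_i'(d)\quad\text{for all } d\in T.$$

DEFINITION 3.1. A set $I\subset M$ of finite rank is *ri-critical* if

$$0\in\operatorname{co}\bigcup_{i\in I}\operatorname{ri}B_i .$$

For $S\subset M$ of finite rank, $\Sigma(S)$ is the simplicial complex of those subsets of $S$ which are not ri-critical.

If $X$ is finite dimensional, then $I$ is ri-critical exactly when (1) holds on $I$, with $\alpha\in\mathbb{R}^I_+\setminus\{0\}$, for *some* choice of $x_i^*\in\operatorname{ri}\partial g_i(\bar x)$. This is a single convex feasibility problem.

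Let $S$ be nonempty and of finite rank. Let $Y$ be the quotient of $T$ by the common kernel of the elements of $\bigcup_{i\in S}B_i$. Then $\dim Y=r(S)$, and the sets $B_i$, $i\in S$, are compact convex subsets of $Y^*$ that together span $Y^*$. Choose $\xi_i^0\in\operatorname{ri}B_i$. For $0<\varepsilon<1$, put

$$O_i^\varepsilon=\{d\in Y:\varepsilon\langle\xi_i^0,d\rangle+(1-\varepsilon)\sigma_i(d)<0\},\qquad O^\varepsilon=\bigcup_{i\in S}O_i^\varepsilon.$$

LEMMA 3.1. *For all sufficiently small $\varepsilon>0$, the complex $\Sigma(S)$ is homotopy equivalent to $O^\varepsilon$.*

*Proof.* The sets $B_i^\varepsilon=\varepsilon\xi_i^0+(1-\varepsilon)B_i$ are compact convex subsets of $\operatorname{ri}B_i$. They increase as $\varepsilon$ decreases, and their union is $\operatorname{ri}B_i$. Each ri-critical subset of $S$ is witnessed by finitely many points, and $S$ has finitely many subsets. Hence, for all small $\varepsilon$,

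$$\Sigma(S)=\Big\{I\subset S:0\notin\operatorname{co}\bigcup_{i\in I}B_i^\varepsilon\Big\}.$$

The open convex cone $O_i^\varepsilon$ consists of the points at which all elements of $B_i^\varepsilon$ are negative. By strict separation, a nonempty set $I$ therefore belongs to $\Sigma(S)$ if and only if $\bigcap_{i\in I}O_i^\varepsilon\ne\emptyset$. So $\Sigma(S)$ is the nerve of these cones, and Theorem 2.3(i) applies. □

We can now remove the quantifier over all subgradients from Definition 2.1.

THEOREM 3.3. *Assume* (H). *Then $M$ is stationary if and only if some nonempty set $S\subset M$ of finite rank satisfies*

$$\widetilde H_{r(S)-1}(\Sigma(S))\neq0. \tag{9}$$

*More precisely:*

(a) *every nonempty set of finite rank satisfying* (9) *is stationary;*

(b) *if $S$ is minimal stationary, then $r(S)<|S|$ and $\Sigma(S)$ is homotopy equivalent to $\mathbb{S}^{r(S)-1}$.*

*Proof.* The equivalence follows from (a) and (b). Restricting all the functions to $\bar x+T$ does not change the stationary sets, by Lemma 2.1. It does not change the sets $B_i$ either, by the Hahn–Banach theorem. We may therefore assume that $\Omega=T=X$ and $B_i=\partial g_i(\bar x)-\nabla f_i(\bar x)$.

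(a) If $r(S)=0$, then $\sigma_i=0$ for $i\in S$, and $S$ has no descent direction. Let $r(S)\geqslant1$. The open cone $O^\varepsilon\subset Y\setminus\{0\}$ is homotopy equivalent to its intersection with the unit sphere of $Y$. By (9), Lemma 3.1 and Theorem 2.3(ii), we have $O^\varepsilon=Y\setminus\{0\}$ for all small $\varepsilon$. Letting $\varepsilon\to0$ gives

$$\min_{i\in S}\sigma_i(d)\leqslant0\quad\text{for all } d\in Y.$$

So $S$ has no descent direction, and it is stationary.

(b) The rank bound is given by Theorem 3.1. By Lemma 3.1, it suffices to show that $O^\varepsilon=Y\setminus\{0\}$. Suppose that $d\in Y\setminus\{0\}$ lies in no $O_i^\varepsilon$. Then for each $i\in S$ there is $\xi_i\in B_i^\varepsilon\subset\operatorname{ri}B_i$ with $\langle\xi_i,d\rangle\geqslant0$.

Since the sets $B_i$ span $Y^*$, there is $j\in S$ such that $\langle\cdot,d\rangle$ does not vanish identically on $B_j$. If $\langle\xi_j,d\rangle=0$, this function is not constant on $B_j$. As $\xi_j\in\operatorname{ri}B_j$, it is then positive at some other point of $\operatorname{ri}B_j$. We may thus assume that $\langle\xi_j,d\rangle>0$.

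The points $\xi_i+\nabla f_i(\bar x)$ are inner subgradients. By Theorem 3.2, there exist $\alpha_i>0$ with $\sum_{i\in S}\alpha_i\xi_i=0$. Evaluating this sum at $d$ gives a contradiction. □

Together with Theorem 2.1, this shows that under (H) the criterion is necessary for local weak minimality. It is also sufficient if $q=p$ and the $g_i$ are polyhedral. When the bound of Theorem 3.1 is attained, the criterion needs no topology, and "for some subgradients" implies "for all subgradients" in the following sense.

COROLLARY 3.3. *Assume* (H), *and let $r(S)=|S|-1$. Then $S$ is minimal stationary if and only if $S$ is ri-critical and none of its proper subsets is.*

*Proof.* Put $r=r(S)$. The only nonzero $(r-1)$-cycle of the simplex with vertex set $S$ is the sum of its facets. Hence (9) holds if and only if $\Sigma(S)$ consists exactly of the proper subsets of $S$. The "only if" part now follows from Theorem 3.3(b).

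Conversely, suppose that $\Sigma(S)$ has this form. By Theorem 3.3(a), $S$ contains a minimal stationary set $S'$. By Theorem 3.3(b), $\Sigma(S')$ is not a full simplex. So $S'$ is ri-critical, and $S'=S$. □

EXAMPLE 3.2. Let $\Omega=X=\mathbb{R}^2$, $\bar x=0$ and $f=0$, and let the $g_i$ be the four functions $\max(\pm x_1,\pm x_2)$. The sets $B_i$ are the sides of a square centered at the origin. Two sides form an ri-critical set exactly when they are opposite. So $\Sigma(M)$ is a cycle of length four, $r(M)=2$, and $M$ is stationary. Any three sides form a set that is ri-critical but not stationary, and its complex is a path.

Relative interiors are needed in Definition 3.1. On $X=\mathbb{R}$, the pairs $(B_1,B_2)=([0,1],[-1,0])$ and $([0,1],[0,1])$ have the same ranks, and all four sets contain $0$. Only the first pair is stationary.

*Remark 3.1.* Piecewise smooth convex data reduce to (H) at the price of a larger $q$. Suppose that each $\partial f_i(\bar x)$ is the convex hull of finitely many functionals $a_{is}^*$. Suppose also that $T$ is defined in a closed subspace $T_0$ by finitely many inequalities $\langle c_t^*,d\rangle\leqslant0$, all strict at some $d_0\in T_0$. On $T_0$, replace the pairs $(f_i,g_i)$ by the pairs $(a_{is}^*,g_i)$ and $(c_t^*,0)$. A descent direction for the new family is one for $M$. Conversely, if $d$ is a descent direction for $M$, then $d+\varepsilon d_0$ is one for the new family when $\varepsilon>0$ is small.

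## 4. Application to Problems with Polyhedral Subtracted Functions

In this section $X$ is finite dimensional and (H) holds. After choosing a basis, we take $T=\mathbb{R}^n$. The sets $B_i$ are given in the form

$$B_i=\{P_iy:G_iy\leqslant c_i\},\qquad i\in M, \tag{10}$$

where the data are rational and each system $G_iy\leqslant c_i$ defines a nonempty polytope. Let $L$ be the binary length of these data, and put

$$\kappa=\max_{J\subset M}\delta(J).$$

Format (10) covers explicit lists of affine pieces. It also covers any formula built from rational affine functions by sums and maxima, which may have exponentially many pieces. To see this, give each node of the formula a nonnegative variable, equal to $1$ at the root. Require the children of a sum to equal their parent. Require the children of a maximum to add up to their parent, and to vanish if they are inactive at $\bar x$. The subgradients are then the corresponding combinations of the gradients of the leaves.

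We use the facts that linear programming and submodular function minimization take polynomial time, and that vertices of rational polyhedra have polynomial length [6].

LEMMA 4.1. *Given $I\subset M$, one can compute $r(I)$ and decide whether $I$ is ri-critical in time $L^{O(1)}$.*

*Proof.* Linear programming finds the rows of $G_iy\leqslant c_i$ that are equalities on the whole polytope. These rows give the affine hull of $B_i$, and hence the ranks. Call the other rows *proper*. By [15, Theorem 6.6], $\operatorname{ri}B_i$ is the image under $P_i$ of the points of the polytope at which all proper rows are strict.

Consider the polyhedral cone

$$\Gamma_I=\Big\{(\alpha_i,y_i)_{i\in I}:\ \alpha_i\geqslant0,\ G_iy_i\leqslant\alpha_ic_i,\ \sum_{i\in I}P_iy_i=0\Big\}.$$

Call $i\in I$ *blocked* if the inequality $\alpha_i\geqslant0$, or a proper row of $G_iy_i\leqslant\alpha_ic_i$, is an equality on all of $\Gamma_I$. This is checked by linear programming.

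If $I\neq\emptyset$ and no index is blocked, then a sum of suitable points of $\Gamma_I$ makes all these inequalities strict. For this sum, $P_iy_i/\alpha_i\in\operatorname{ri}B_i$, so $I$ is ri-critical.

If $i$ is blocked, then every relation $\sum_{j\in I}\alpha_j\xi_j=0$ with $\alpha_j\geqslant0$ and $\xi_j\in\operatorname{ri}B_j$ has $\alpha_i=0$. So $I$ is ri-critical if and only if $I\setminus\{i\}$ is, and we repeat the test on that set. The empty set is not ri-critical. □

THEOREM 4.1. *Under* (H) *and* (10), *stationarity of $M$ can be decided in time*

$$\min\{2^{O(q)},\,q^{O(\kappa)}\}\cdot L^{O(1)}. \tag{11}$$

*Proof.* Call $S\subset M$ *reduced* if it satisfies (5). By Theorems 3.1 and 3.3, $M$ is stationary if and only if some nonempty reduced set satisfies (9). We first list the reduced sets, in the spirit of the matroid approach to clause sets in [10].

The function $r$ is submodular, so $\delta$ is supermodular. The maximizers of $\delta$ among the subsets of a set $I$ are therefore closed under intersection. Let $\gamma(I)$ be the smallest of them. It is reduced, and it can be found in polynomial time by minimizing the submodular function $J\mapsto|J|-(q+1)\delta(J)$ over $J\subset I$.

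Every reduced set $S\subset I$ is contained in $\gamma(I)$. Indeed,

$$\delta(S\cap\gamma(I))\geqslant\delta(S)+\delta(\gamma(I))-\delta(S\cup\gamma(I))\geqslant\delta(S),$$

and so $S\cap\gamma(I)=S$ by (5).

Start from $\gamma(M)$. From each set $I$ obtained, generate the sets $\gamma(I\setminus\{i\})$, $i\in I$, discarding repetitions. Every reduced set $S$ is reached: if $S\subsetneq I$ and $i\in I\setminus S$, then $S\subset\gamma(I\setminus\{i\})\subsetneq I$. The deficiency starts at $\kappa$, decreases strictly at each step and stays nonnegative. Thus at most $\min\{2^q,(q+1)^\kappa\}$ sets are generated.

Let $S$ be a nonempty generated set, and put $r=r(S)$. The group $\widetilde H_{r-1}(\Sigma(S))$ is computed by Gaussian elimination over $\mathbb{Z}_2$ from the faces with $r-1$, $r$ and $r+1$ elements. Each such face omits at most $\delta(S)+1\leqslant\kappa+1$ elements of $S$. So there are at most $\min\{2^q,(q+1)^{\kappa+1}\}$ candidate faces, and each is tested by Lemma 4.1. Since $q\leqslant L$, the bound (11) follows. □

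With active d.c. constraints, stationarity does not imply local minimality. When the functions $h_j$ are affine, local minimality itself can be decided at the same cost, without a constraint qualification.

COROLLARY 4.1. *Let $\Omega=\mathbb{R}^n$. Assume that $f_1,\dots,f_p$ are differentiable at $\bar x$, that the $h_j$ are affine, and that the $g_i$ and $k_j$ are polyhedral. Given the data* (10), *one can decide in time* (11) *whether $\bar x$ is a local weak minimal solution of* (VP).

*Proof.* For $x$ near $\bar x$ and $i\in M$, we have $g_i(x)=g_i(\bar x)+g_i'(x-\bar x)$. We also have $f_i(x)\geqslant f_i(\bar x)+f_i'(x-\bar x)$, with equality for $i>p$. Hence a better feasible point $x$ near $\bar x$ gives a solution $d=x-\bar x$ of

$$\sigma_i(d)>0\quad(i\leqslant p),\qquad\sigma_i(d)\geqslant0\quad(i>p). \tag{12}$$

Conversely, a solution $d$ of (12) gives better feasible points $\bar x+sd$ for all small $s>0$. So we must decide whether (12) is solvable.

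For $\eta>0$, consider the strict system

$$t>0,\qquad\sigma_i(d)>t\quad(i\leqslant p),\qquad\sigma_i(d)>-\eta t\quad(i>p). \tag{13}$$

If (12) is solvable, so is (13). Suppose that (12) is not solvable. For each choice of vertices $\xi_i$ of $B_i$, Motzkin's transposition theorem gives $\alpha\geqslant0$ with

$$\sum_{i\in M}\alpha_i\xi_i=0,\qquad \sum_{i\leqslant p}\alpha_i=1.$$

A basic solution of this system satisfies $\sum_{i>p}\alpha_i\leqslant2^{\pi(L)}$, where $\pi$ is a fixed polynomial with positive integer coefficients. Take $\eta=2^{-\pi(L)}$. If $(d,t)$ solved (13), we could choose vertices with $\langle\xi_i,d\rangle=\sigma_i(d)$ and obtain

$$0=\sum_{i\in M}\alpha_i\langle\xi_i,d\rangle>t-\eta t\sum_{i>p}\alpha_i\geqslant0,$$

which is absurd. So for this $\eta$, (12) is solvable if and only if (13) is.

System (13) asks for a descent direction for the $q+1$ polytopes $\{(0,1)\}$, $B_i\times\{-1\}$ $(i\leqslant p)$ and $B_i\times\{\eta\}$ $(i>p)$. Projection onto $\mathbb{R}^n$ shows that their maximal deficiency is at most $\kappa+1$. Now apply Theorem 4.1. □

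*Remark 4.1.* Given $q$ nonempty Boolean clauses, let $f=0$ and $\bar x=0$. Let $g_i$ be the maximum of $x_j$ over the positive literals of clause $i$ and of $-x_j$ over its negative literals. A set of clauses is then stationary if and only if it is unsatisfiable, and its rank is the number of its variables. Theorem 3.1 thus extends Tarsi's lemma [1], which says that a minimal unsatisfiable formula has more clauses than variables. Theorem 4.1 extends the polynomial algorithm of [5] from these special polytopes to arbitrary rational ones.

For clause sets, Szeider [16] improved the time to $2^\kappa L^{O(1)}$. No such improvement is possible for (VP) unless FPT = W[1].

THEOREM 4.2. *From a graph with $\nu$ vertices and at least one edge, and an integer $2\leqslant t\leqslant\nu$, one can construct in polynomial time an unconstrained instance of* (VP) *with the following properties: $f=0$, the $g_i$ are polyhedral, $t\leqslant\kappa\leqslant t+1$, and the origin is a local weak minimal solution if and only if the graph has no clique of size $t$.*

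*Hence non-stationarity is* W[1]*-hard with respect to $\kappa$. Moreover, a test running in time $F(\kappa)L^{o(\kappa)}$ would detect cliques of size $t$ in time $F_1(t)\nu^{o(t)}$ for some function $F_1$.*

*Proof.* The variables are $x_0$ and $x_{uv}$, where $1\leqslant u\leqslant t$ and $v$ is a vertex. Put

$$\Phi(x)=\sum_{u<u'}\ \max\{x_{uv}+x_{u'v'}: v\text{ and }v'\text{ are adjacent}\}.$$

Take as the functions $g_i$ the $t\nu$ coordinates $x_{uv}$, the $t$ functions $x_0-\sum_vx_{uv}$, and the function $\Phi(x)-(t(t-1)-1)x_0$. There are $t\nu+t+1$ functions of $t\nu+1$ variables, so $\kappa\geqslant t$. The first $t\nu$ functions are linearly independent linear forms, so $\kappa\leqslant t+1$.

All the $g_i$ are positively homogeneous. The origin therefore fails to be a local weak minimal solution, or equivalently $M$ fails to be stationary, exactly when they are all positive at some point. At such a point $x_0>0$, and we may take $x_0=1$. The condition then says that $\Phi>t(t-1)-1$ somewhere in the interior of the polytope

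$$\Pi=\Big\{(x_{uv}):x_{uv}\geqslant0,\ \sum_vx_{uv}\leqslant1\text{ for all } u\Big\}.$$

Since $\Phi$ is convex and continuous, this happens if and only if the same inequality holds at an extreme point of $\Pi$. An extreme point is a $0$–$1$ vector that selects at most one vertex of the graph for each $u$. There, each of the $t(t-1)/2$ terms of $\Phi$ equals $0$, $1$ or $2$. The inequality holds exactly when all of them equal $2$, that is, when the selected vertices form a clique of size $t$. The last assertions follow because the clique problem is W[1]-hard with respect to $t$ and $L=\nu^{O(1)}$. □

The same construction shows that (H) cannot be dropped from Theorem 4.1 unless P = NP. Keep only the last function as an objective, and let $\Omega$ be the polyhedral cone on which the others are nonnegative. Then $q=1$, and stationarity at the origin is still equivalent to the absence of a clique of size $t$.

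## References

1. Aharoni, R. and Linial, N. (1986), Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas, *Journal of Combinatorial Theory, Series A*, 43, 196–204.
2. Ando, T. and Brualdi, R.A. (1994), Sign-central matrices, *Linear Algebra and its Applications*, 208/209, 283–295.
3. Dolgopolik, M.V. (2020), A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials, *SIAM Journal on Optimization*, 30, 2603–2627.
4. Fan, K., Glicksberg, I. and Hoffman, A.J. (1957), Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society*, 8, 617–622.
5. Fleischner, H., Kullmann, O. and Szeider, S. (2002), Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference, *Theoretical Computer Science*, 289, 503–516.
6. Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.
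7. Hatcher, A. (2002), *Algebraic Topology*, Cambridge University Press, Cambridge.
8. Hiriart-Urruty, J.-B. (1989), From convex optimization to nonconvex optimization. In: Clarke, F.H., Demyanov, V.F. and Giannessi, F. (eds.), *Nonsmooth Optimization and Related Topics*, Plenum Press, New York, pp. 219–239.
9. Klee, V., Von Hohenbalken, B. and Lewis, T. (1993), On the recognition of S-systems, *Linear Algebra and its Applications*, 192, 187–204.
10. Kullmann, O. (2000), An application of matroid theory to the SAT problem. In: *Proceedings of the 15th IEEE Conference on Computational Complexity*, pp. 116–124.
11. Kullmann, O. (2003), Lean clause-sets: generalizations of minimally unsatisfiable clause-sets, *Discrete Applied Mathematics*, 130, 209–249.
12. Lawrence, J. and Morris, W. (2009), Finite sets as complements of finite unions of convex sets, *Discrete and Computational Geometry*, 42, 206–218.
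13. Pang, J.-S., Razaviyayn, M. and Alvarado, A. (2017), Computing B-stationary points of nonsmooth DC programs, *Mathematics of Operations Research*, 42, 95–118.
14. Rado, R. (1942), A theorem on independence relations, *Quarterly Journal of Mathematics*, 13, 83–89.
15. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
16. Szeider, S. (2004), Minimal unsatisfiable formulas with bounded clause-variable difference are fixed-parameter tractable, *Journal of Computer and System Sciences*, 69, 656–674.
17. Taa, A. (2005), Optimality conditions for vector optimization problems of a difference of convex mappings, *Journal of Global Optimization*, 31, 421–436.
18. Tian, L. and So, A.M.-C. (2025), Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224.
19. Tuyen, N.V., Dao, M.N. and Nghi, T.V. (2026), A proximal subgradient algorithm for constrained multiobjective DC-type optimization, arXiv:2512.24717.
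20. Ye, Y. (2026), Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses, arXiv:2605.10219.
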